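# Forwarding under a Hard Energy Budget in Delay Tolerant Networks with Multiple Destinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a packet can reach many destinations in a delay tolerant network when the number of transmissions must stay within a budget with probability one. There are $K$ nodes, and each pair meets at Poisson rate $\Lambda/K$. Of these nodes, $N_0$ are sources and a fixed fraction $X$ are destinations. The budget is $bK$ for a fixed $b\in(X,1)$, and $L=\ln(bK/N_0)$ is large.

A controller that sees the network state can serve a fixed fraction $\alpha<1$ of the destinations in mean time $L/\Lambda+O(1)$. We consider distributed protocols that communicate only at meetings involving a carrier of the packet, and show that their optimal mean delay is

$$\frac{\log_2(1+b)}{b}\cdot\frac{L}{\Lambda}+O(\ln L).$$

The lower bound allows identities, synchronized clocks, shared randomness and unlimited memory. A simple protocol attains it. Consequently, when the fraction of sources is small, no such protocol combines a hard budget with the asymptotic optimality that Singh, Altman, Kumar and Sundaresan proved for their open loop policy. We also prove a loss by a smaller constant factor when control messages can be flooded from the sources for free.

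## I. Introduction

In a *delay tolerant network* (DTN), mobile nodes carry packets and pass them on when they happen to meet. Each extra copy of a packet speeds up delivery and costs energy. The nodes must manage this trade-off without knowing how many copies have been made elsewhere.

Singh, Altman, Kumar and Sundaresan [1] studied this problem for a packet with many destinations. They found the optimal closed loop policy, which needs the global state. They then showed that a timer, which stops copying to relays at a fixed instant, has the same limiting expected cost when the sources form a positive fraction of a large network.

The two policies differ in a way that expected cost does not record. When energy is sufficiently expensive, the closed loop policy *never* makes more than $bK$ copies, for some $b<1$. The timer, with positive probability, copies the packet to every node. We ask whether a better distributed protocol can keep both the cost and the guarantee. We show that it cannot when the fraction of sources is small, and we find the loss to leading order.

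**Related work:** The Poisson meeting model is that of Groenevelt et al. [2]. Neglia and Zhang [3] solved the full information problem with one destination. Altman et al. [4] and Eshghi et al. [5] optimized forwarding in fluid models, where energy use is deterministic. Forwarding to many destinations with a deadline and an energy constraint is listed as future work in [1]. General results on open loop and distributed control of large systems [6], [7] compare expected costs, without a shared constraint on every sample path.

The usual way to enforce a hard limit is to issue tokens, each of which permits one copy [8], [9]. The escrow method in databases [10] is a similar device. Spyropoulos et al. [9] showed that halving the tokens at each copy, called *binary spraying*, is optimal among spray and wait schemes under i.i.d. mobility. This is the closest earlier result, and it compares token schemes with one another. Picu and Spyropoulos [11] studied which relays should hold a limited number of copies in multicast. We know of no earlier determination of the optimal delay over general distributed protocols with a hard budget.

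**Our Contributions:** With full information, a hard budget has no effect on the leading term of the delay (Section III). For distributed protocols in which two nodes without the packet do not communicate, it multiplies that term by exactly

$$c(b):=\frac{\log_2(1+b)}{b}\in\Big(1,\frac1{\ln 2}\Big)$$

(Section IV). The optimal constant is attained by spraying a small part of the budget and reserving the rest for a fixed set of nodes. The same lower bound gives a sharp threshold for the deadline problem. It also shows that binary spraying has the optimal spreading time in this class, to first order, when the budget is $o(K)$ and much larger than $N_0$. Section V shows that free flooding of control messages does not remove the loss.

The main difficulty is that a protocol can respect a budget without using tokens. We assign each carrier an *implicit* token count, which measures how many copies it could be induced to make in a randomly chosen group of nodes. We then prove that these counts obey approximate conservation laws.

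## II. The System Model

We use the network of [1]. The node set $\mathcal N$ has $K$ elements. Of these, $M=XK$ are destinations and the rest are relays. At time $0$, the packet is held by $N_0\ge1$ relays, called sources. A node is *infected* once it has received the packet and *susceptible* before that. We write $I(t)$ for the number of infected nodes.

*1) Mobility model:* Pairs of nodes meet according to independent Poisson processes of rate $\lambda=\Lambda/K$.

*2) Communication model:* At a meeting, an infected node may copy the packet to a susceptible one. A copy is instantaneous and costs one unit of energy. A meeting is *active* if at least one of its nodes is infected. Any amount of control information can be exchanged for free at an active meeting. Other meetings have no effect.

*3) Relaying model:* In a *distributed protocol*, each node has a memory with values in a standard Borel space. The memory records whether the node is infected, and its initial content is otherwise arbitrary. For example, it may contain all parameters, the lists of sources and destinations, and a shared random seed independent of the meetings.

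At an active meeting, the copy decision and both new memories are Borel functions of the time, the two identities and the two old memories. Thus carriers may pool their histories, and a relay that is refused a copy may remember the meeting.

### A. The Forwarding Problem

Let $\mathcal E_c(t)$ be the number of copies made by time $t$, and let $\mathcal E_c=\mathcal E_c(\infty)$. A policy has *hard budget* $B$ if

$$\mathbb P(\mathcal E_c\le B)=1 .$$

Fix $\alpha\in(0,1)$. The delivery delay $\mathcal T_d$ is the first time at which $\lceil\alpha M\rceil$ destinations are infected. We wish to minimize $\mathbb E\mathcal T_d$ under a hard budget. Put

$$L=\ln(B/N_0).$$

Unless stated otherwise, $B=bK$ with $0<X<b<1$, and $X,b,\alpha,\Lambda$ are fixed. Asymptotic statements are for $L\to\infty$ and are uniform in $K$ and $N_0$. They therefore cover a single source in a large network. They also cover the scaling $N_0=Y_0K$ of [1] when $Y_0$ is small.

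## III. Forwarding with Full Information

Suppose that destinations are always copied to. Before $\mathcal T_d$, more than $(1-\alpha)M$ of them are susceptible, so $I$ increases at rate at least $\Lambda(1-\alpha)XI$. From a state with $I_0$ infected nodes, the mean remaining delay is therefore at most

$$\sum_{i=I_0}^{K}\frac1{\Lambda(1-\alpha)Xi}\le\frac{1+\ln(K/I_0)}{\Lambda(1-\alpha)X}.\tag{1}$$

**Proposition 3.1.** *With full state information and hard budget $bK$, the optimal mean delay is $L/\Lambda+O(1)$.*

*Proof:* Under any policy, $\mathbb EI(t)\le N_0e^{\Lambda t}$. Hence $\mathbb P(\mathcal T_d\le t)\le be^{\Lambda t-L}/(\alpha X)$, and integration gives the lower bound.

For the upper bound, copy to every destination and to the first $I_0=\lfloor B-M\rfloor$ susceptible relays that are met. The mean time to reach $I_0$ infected nodes is

$$\sum_{i=N_0}^{I_0-1}\frac1{\lambda i(K-i)}=\frac1\Lambda\sum_{i=N_0}^{I_0-1}\Big(\frac1i+\frac1{K-i}\Big)=\frac L\Lambda+O(1).$$

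By (1), the remaining delay has mean $O(1)$. ∎

## IV. Asymptotically Optimal Distributed Forwarding

Write $T^*=c(b)L/\Lambda$.

### A. The Spray and Reserve Protocol

Fix a *reserved set* of $\lfloor B-B/L\rfloor$ nodes that contains all the destinations. This is possible for large $L$. Let $q$ be the largest integer with $N_02^q\le B/L$. Each infected node has a *level*, and the sources start at level $q$. When an infected node of level $j$ meets a susceptible node, it acts as follows.

1. If $j\ge1$, it copies, and both nodes take level $j-1$.
2. If $j=0$, it copies only if the other node is reserved. The new carrier takes level $0$.

The first rule makes at most $N_0(2^q-1)\le B/L$ copies, and the second makes at most $B-B/L$. So the protocol has hard budget $B$. It needs no clocks, and it eventually serves every destination.

**Theorem 4.1.** *The spray and reserve protocol satisfies $\mathbb E\mathcal T_d\le T^*+O(\ln L)$.*

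*Proof:* See Appendix A. ∎

### B. A Lower Bound for All Distributed Protocols

**Theorem 4.2.** *For every $b\in(0,1)$ there are constants $C$ and $L_0$, depending only on $b$, with the following property. If $B\le bK$ and $L=\ln(B/N_0)\ge L_0$, then every distributed protocol with hard budget $B$ satisfies*

$$\mathbb E\,\mathcal E_c(t)\le B\,L^{C}\exp\big(b\Lambda t-L\log_2(1+b)\big)\qquad\text{for all }t\ge0.$$

*Proof:* See Appendix B. ∎

Together, the two theorems give our main result.

**Theorem 4.3.** *Fix $0<X<b<1$, and consider distributed protocols with hard budget $bK$, as $L\to\infty$.*

*(a) The optimal mean delay is $T^*+O(\ln L)$.*

*(b) Fix $\epsilon\in(0,1)$. The optimal expected fraction of destinations served by the deadline $(1-\epsilon)T^*$ tends to $0$. For the deadline $(1+\epsilon)T^*$, it tends to $1$.*

*Proof:* Theorem 4.2 gives $\mathbb E\mathcal E_c(t)\le BL^Ce^{-b\Lambda(T^*-t)}$. This proves the first half of (b). It also gives

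$$\mathbb P(\mathcal T_d\le t)\le\min\Big\{1,\ \frac{b}{\alpha X}L^Ce^{-b\Lambda(T^*-t)}\Big\}.$$

Integrating over $[0,T^*]$, we get $\mathbb E(T^*-\mathcal T_d)^+=O(\ln L)$. With Theorem 4.1 this proves (a).

For spray and reserve it follows that $\mathbb E(\mathcal T_d-T^*)^+=O(\ln L)$, so $\mathbb P(\mathcal T_d>(1+\epsilon)T^*)\to0$. This holds for every $\alpha<1$, and the protocol does not depend on $\alpha$. The second half of (b) follows. ∎

### C. Consequences

The objective in [1] is $\mathbb E\{\mathcal T_d+\gamma\mathcal E_c\}$ with $\gamma=\Gamma/K$. By [1, Theorem 3.1], the optimal closed loop policy $u^*$ always copies to destinations. With $m$ infected destinations and $n$ infected relays, it copies to a relay exactly when

$$\sum_{j=m}^{\lceil\alpha M\rceil-1}\frac1{\lambda(n+j)(n+j+1)(M-j)}>\gamma .\tag{2}$$

**Corollary 4.1.** *Fix $\Gamma$ large enough that $b_0:=X+1/(\Lambda\Gamma(1-\alpha)X)<1$, and fix $b\in[b_0,1)$. Then $u^*$ has hard budget $bK$. The cost of every distributed protocol with this hard budget exceeds the cost of $u^*$ by at least*

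$$(c(b)-1)L/\Lambda-O(\ln L).$$

*In particular, if $N_0=Y_0K$ with $Y_0$ fixed and small enough, the excess stays bounded away from zero as $K\to\infty$.*

*Proof:* The sum in (2) is less than $1/(\Lambda(1-\alpha)Xn)$. So $u^*$ copies to relays only while $n<(b_0-X)K$, and it makes at most $b_0K$ copies in all. Its cost is at most that of the policy in Proposition 3.1, which is $L/\Lambda+O(1)$. Now apply Theorem 4.3(a). ∎

The next corollary concerns small budgets. It counts copies without regard to node types.

**Corollary 4.2.** *Let $B/K\to0$ and $B/N_0\to\infty$, and fix $\epsilon\in(0,1)$. By time $(1-\epsilon)\log_2(B/N_0)/\Lambda$, every distributed protocol with hard budget $B$ has made $o(B)$ copies in expectation. By time $(1+\epsilon)\log_2(B/N_0)/\Lambda$, binary spraying has made $\Omega(B)$ copies in expectation.*

*Proof:* For the first claim, apply Theorem 4.2 with a fixed $b$ so small that $c(b)>(1-\epsilon)/\ln2$.

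For the second, use rule 1 alone with $q=\lfloor\log_2(B/N_0)\rfloor$. The spraying trees have $N_02^q\ge B/2$ leaves. Each leaf is reached after $q$ waiting times, each with rate at least $\Lambda(1-2B/K)$. It is therefore reached by time $(1+\epsilon)q/\Lambda$ with probability tending to one. ∎

## V. Forwarding with Free Control Messages

One might suspect that the loss arises only because susceptible nodes cannot talk to each other. Call a node *touched* if it is a source or has taken part in an active meeting. In the model with *free control messages*, a meeting is active whenever at least one of its nodes is touched. Control information can then be flooded from the sources, ahead of the packet and at no cost.

For $a\in(0,1)$, put $\ell_a=\log_2(1+a)$ and

$$c_1(a)=1+(\ell_a-a)-(1-a)\,\ell_a(1-\ell_a).$$

**Theorem 5.1.** *Fix $0<X<b\le a<1$. Every distributed protocol with free control messages and hard budget $bK$ satisfies*

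$$\mathbb E\mathcal T_d\ge c_1(a)L/\Lambda-O(\ln L).$$

*Proof:* See Appendix C. ∎

As $a\uparrow1$,

$$c_1(a)=1+\Big(1-\frac1{2\ln2}\Big)(1-a)+O((1-a)^2).$$

So for every $b<1$, some choice of $a$ gives a factor strictly larger than one. We do not claim that this factor is optimal.

## VI. Numerical Results

The table evaluates the coefficient of $L/\Lambda$ in Theorem 4.3. The full information coefficient is $1$.

| $b$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| $c(b)$ | 1.375 | 1.288 | 1.170 | 1.076 | 1.029 |
| $\min\{1/\ln2,\ 1/b\}$ | 1.443 | 1.443 | 1.443 | 1.333 | 1.111 |

The last row describes the two ingredients of the protocol taken separately. Spraying alone needs about $L/\ln2$ generations. A reserved set alone gives a growth rate of at most $b\Lambda$. Their combination has a smaller coefficient than either, for every $b\in(0,1)$.

With free control messages, Theorem 5.1 gives the coefficient $c_1(0.8)>1.022$ for all $b\le0.8$.

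## VII. Conclusion

When only meetings with a carrier are active, a hard budget of $bK$ copies multiplies the leading term of the optimal distributed delay by $\log_2(1+b)/b$ (Theorem 4.3). For a small fraction of sources, the asymptotic optimality theorem of [1] therefore cannot be strengthened to retain the energy guarantee of the closed loop policy (Corollary 4.1).

Several questions remain. We have not determined the second order term, or the exact constant with free control messages. Our bounds do not cover protocols in which untouched nodes communicate after time $0$. It would also be useful to know the optimal delay when the budget may be exceeded with a prescribed small probability.

## Appendix A: Proof of Theorem 4.1

Let $\rho=2/(1+b)\in(1,2)$. Give an infected node of level $j$ the weight $\rho^j$, and let $Z$ be the total weight. Its initial value is $Z_0=N_0\rho^q$.

A copy from level $j\ge1$ increases $Z$ by $2\rho^{j-1}-\rho^j=b\rho^j$. A copy from level $0$ increases it by $1$. Every increment is thus at most $Z_0$.

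Let $\sigma$ be the first time at which $I\ge B/L$. Before $\sigma$, at least $K(1-1/L)$ nodes are susceptible, and at least $bK(1-3/L)$ reserved nodes are susceptible. Hence the drift of $Z$ is at least $b\Lambda(1-3/L)Z$.

Put $U(z)=\ln z-Z_0/z$. For $0\le\Delta\le Z_0$,

$$U(z+\Delta)-U(z)\ge\frac{\Delta}{z+\Delta}+\frac{Z_0\Delta}{z(z+\Delta)}\ge\frac\Delta z .$$

So the drift of $U(Z)$ is at least $b\Lambda(1-3/L)$ before $\sigma$.

The sum of $2^{\text{level}}-1$ over the infected nodes never increases. Up to time $\sigma$ we therefore have

$$Z\le I+B/L\le3B/L\le6N_02^q .$$

This gives $Z/Z_0\le6(1+b)^q$, where $q\le L/\ln2$. By Dynkin's formula,

$$\mathbb E\sigma\le\frac{L\log_2(1+b)+\ln6+1}{b\Lambda(1-3/L)}=T^*+O(1).$$

By (1), the mean delay after $\sigma$ is $O(\ln L)$. ∎

## Appendix B: Proof of Theorem 4.2

Rescale time so that $\Lambda=1$. By conditioning on the seed, we may assume that the protocol is deterministic. Throughout, $L$ is large, and $C$ denotes constants that depend only on $b$. Set

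$$\ell=\log_2(1+b),\qquad D=\lceil24L\rceil,\qquad h=\lfloor e^L/D^{14}\rfloor,\qquad k=2Dh,\qquad\mu=h/D^2,$$

$$\beta_d=b+\frac2D+\frac d{D^2}\quad(0\le d\le D),\qquad\beta=\beta_D=b+\frac3D .$$

Then $\mu\ge2$, $k\le2K/D^{13}$ and $\beta\le(1+b)/2$.

The proof has four parts. We first extend the budget to all meeting schedules. We next prove two lemmas on randomly chosen groups of nodes. We use them to define and control the implicit tokens. Finally, we bound the growth of a concave function of these tokens.

### A. From Almost Every Schedule to Every Schedule

A *schedule* is a finite set of meetings, each given by a positive time and a pair of nodes, in which no node has two simultaneous meetings. A protocol can be run on any schedule.

**Lemma B.1.** *Let $P$ be a deterministic protocol with hard budget $B$. There is a protocol $P'$ that almost surely makes the same copies as $P$, and that makes at most $B$ copies on every schedule.*

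*Proof:* Fix a list of $r$ pairs. The time vectors that make it a schedule form an open subset of $\mathbb R^r$. Partition this set into finitely many Borel classes according to the copy decisions of $P$. Call a schedule *regular* if its time vector is a Lebesgue density point of its class. By the density theorem, almost surely every finite subset of the Poisson meetings is regular.

In $P'$, each node keeps a log, which is initially empty. At an active meeting $e$, both logs are replaced by $\mathcal S_e$, the union of the two logs and $\{e\}$. A copy is made if and only if exactly one node is infected, $\mathcal S_e$ is regular, and $P$ copies at $e$ when run on $\mathcal S_e$. By induction over the meetings, $P'$ and $P$ almost surely make the same copies.

Now run $P'$ on an arbitrary schedule. Suppose it copies at $e_1,\dots,e_n$, and put $\mathcal S=\bigcup_i\mathcal S_{e_i}$. Within $\mathcal S$, each $\mathcal S_{e_i}$ is closed under passing to an earlier meeting with a common node. Hence, when $P$ is run on $\mathcal S$ with slightly perturbed times, its decision at $e_i$ depends only on the times in $\mathcal S_{e_i}$.

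By regularity, the set of time vectors for which $P$ copies at $e_i$ has density one at the time vector of $\mathcal S$. The intersection of these $n$ sets has positive measure. With positive probability, the meetings in a bounded initial interval form exactly such a perturbed schedule. Thus $n\le B$. ∎

From now on, we assume that the budget holds on every schedule.

### B. Yield Functions and Plans

A *yield function* is a nondecreasing integer valued function $g$ on the subsets of $\mathcal N$, with $0\le g(S)\le|S|$. Two yield functions are combined by the associative operation

$$(g_1\oplus g_2)(S)=\max\{g_1(S_1)+g_2(S_2):\ S_1,S_2\subseteq S\text{ disjoint}\}.$$

Let $\pi$ be a uniformly random ordering of $\mathcal N$, and let $\pi[j]$ be the set of its first $j$ entries. This ordering is a device of the proof and is unrelated to the meetings. A *plan* is a stopping time $\kappa\ge0$ for reading $\pi$, which may use independent auxiliary randomness. Its *yield* for $g$ is $\mathbb Eg(\pi[\kappa])$. Different plans use independent auxiliary randomness.

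We need two standard facts.

**(F1)** Given everything read up to a stopping time, the unread entries are in uniformly random order. Hence the next $k$ entries have the same conditional law as the entries in any other $k$ unread positions.

**(F2)** Let $G_1$ and $G_2$ be functions of two disjoint blocks of $k$ positions of $\pi$, and of independent auxiliary variables. Then

$$|\mathrm{Cov}(G_1,G_2)|\le\frac k{K-k}\sqrt{\mathrm{Var}\,G_1\,\mathrm{Var}\,G_2}.$$

To see (F2), condition on the two underlying $k$-sets. They form a uniformly random edge of the Kneser graph, in which $k$-subsets of $\mathcal N$ are adjacent when disjoint. Its eigenvalues are $(-1)^j\binom{K-k-j}{k-j}$ for $0\le j\le k$ [12]. After division by the degree, those with $j\ge1$ have absolute value at most $k/(K-k)$.

The first lemma combines two plans while hardly increasing their maximal length.

**Lemma B.2.** *For $i=1,2$, let $\kappa_i\le k'\le k$ be a plan with yield $y_i$ for $g_i$, and suppose $\mathbb E\kappa_i\le x_i\le\mu$. Then there is a plan $\kappa\le k'+h-1$ with $\mathbb E\kappa\le x_1+x_2$ whose yield for $g_1\oplus g_2$ is at least*

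$$y_1+y_2-(x_1+x_2)/D^2 .$$

*Proof:* Run the first plan. If $\kappa_1<h$, run the second on the entries that follow. Otherwise stop. The length is at most $k'+h-1$.

By (F1), we may compute expectations as if the second plan read the last $k$ positions of $\pi$. This gives the bound on $\mathbb E\kappa$. It also shows that the yield lost by sometimes omitting the second plan is at most

$$\mathbb E[\kappa_21_{\{\kappa_1\ge h\}}]\le\frac{\mathbb E[\kappa_1\kappa_2]}h .$$

Since $\mathrm{Var}\,\kappa_i\le kx_i$, (F2) bounds this by

$$\frac1h\Big(x_1x_2+\frac{k^2\sqrt{x_1x_2}}{K-k}\Big)\le\frac{x_1+x_2}2\Big(\frac\mu h+\frac{k^2}{h(K-k)}\Big)\le\frac{x_1+x_2}{D^2}.$$

∎

Call a plan *good* for $g$ if $\kappa\le Dh$, $\mathbb E\kappa\le\mu$, and its yield is at least $\beta_0\mathbb E\kappa$. A good plan yields more than $b$ per node read. The next lemma shows that the budget limits the total length of such plans.

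**Lemma B.3.** *Let $g_1,\dots,g_n$ be yield functions with $n\le2B$ and $(g_1\oplus\dots\oplus g_n)(\mathcal N)\le B$. If $\kappa_i$ is good for $g_i$ for each $i$, then*

$$\sum_i\mathbb E\kappa_i\le2D^2B .$$

*Proof: Step 1: merging short plans.* Give plan $i$ the weight $\mathbb E\kappa_i$. Discard the plans of weight less than $1$. Their total weight is at most $2B$.

Now proceed in rounds. In each round, pair up the plans of weight less than $\mu/2$, discarding at most one. Merge each pair by Lemma B.2 and add its weights. A plan that takes part in round $j$ has weight at least $2^{j-1}$. So there are at most $\log_2\mu\le D$ rounds, and they discard total weight at most $D\mu/2\le B$.

Relabel the remaining functions and plans. Their $\oplus$-sum is still at most $B$. With $\beta'=b+1/D$, their weights $x_i$ and yields $y_i$ satisfy

$$\kappa_i\le k,\qquad\mathbb E\kappa_i\le x_i,\qquad\mu/2\le x_i\le\mu,\qquad y_i\ge\beta'x_i .$$

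It suffices to show that $W:=\sum_ix_i<D^2B$. Suppose not. By discarding more plans, we may assume $D^2B\le W\le2D^2B$.

*Step 2: running the plans in succession.* Put $r=D^{10}$, so that $rk\le2K/D^3$. Run the plans one after another on consecutive portions of a single ordering $\pi$. Start a plan only if at most $K-rk$ entries have been read. Let $A_i$ be the event that plan $i$ is started, and let $p_i=\mathbb P(A_i)$.

Let $G$ denote either the length of plan $i$ or the value of $g_i$ on the set it reads. Average over the plan's auxiliary randomness, so that $G$ is a function of $k$ entries. On a fixed block of $\pi$ we have $0\le G\le k$ and $\mathbb EG\le x_i$. Therefore

$$\mathrm{Var}\,G\le kx_i\le4D^3x_i^2 .$$

Let $\bar G$ be the average of $G$ over the last $r$ disjoint blocks of $k$ positions. By (F2),

$$\mathrm{Var}\,\bar G\le\Big(\frac1r+\frac k{K-k}\Big)4D^3x_i^2\le9D^{-7}x_i^2 .$$

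On $A_i$, all these blocks are unread when plan $i$ starts. By (F1),

$$\big|\mathbb E[1_{A_i}G(\text{next }k\text{ entries})]-p_i\mathbb EG\big|=\big|\mathbb E[1_{A_i}(\bar G-\mathbb EG)]\big|\le3D^{-7/2}x_i .\tag{3}$$

These errors sum to at most $6BD^{-3/2}$.

Put $Q=\sum_ip_ix_i$. The plans read disjoint sets, so their values sum to at most $B$. Applying (3) to the values gives

$$\beta'Q\le B+6BD^{-3/2}.$$

Let $\tau$ be the total number of entries read. Apply (3) to the lengths, and use $B\le bK$ and $b/\beta'\le1-1/D$. This gives

$$\mathbb E\tau\le Q+6BD^{-3/2}\le K\big(1-D^{-1}+CD^{-3/2}\big).\tag{4}$$

On the other hand, the $p_i$ are nonincreasing. So the last plan is started with probability at most $Q/W\le CD^{-2}$. If it is not started, then $\tau>K-rk$. Hence $\mathbb E\tau\ge K(1-CD^{-2})$, which contradicts (4) for large $D$. ∎

### C. Implicit Tokens

Let $F=F(t)$ be the set of touched nodes, that is, the sources and the nodes that have had an active meeting. Nodes outside $F$ are susceptible and still have their initial memories.

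Consider the configuration reached at time $t$ under any schedule. For $i\in F$, let $g_i(S)$ be the largest number of further copies that can be produced by a schedule with times in $(t,\infty)$ and with all meetings inside $\{i\}\cup(S\setminus F)$.

This is a yield function. It depends only on $t$, $F$, $i$ and the memory of $i$, and it vanishes if $i$ is susceptible. Its superlevel sets are projections of Borel sets, so it is universally measurable in these arguments. It has three further properties.

**(P1)** The $\oplus$-sum of the $g_i$ is at most $B$. Indeed, schedules on disjoint sets of nodes do not affect each other, and can all be appended to the past. There are also at most $B+N_0\le2B$ infected nodes. So Lemma B.3 applies to their yield functions.

**(P2)** While $i$ takes part in no meeting, $g_i$ is pointwise nonincreasing in time. This holds because the set of available schedules shrinks.

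**(P3)** Suppose an infected node $i$ meets $w\notin F$ at time $t$. Let $u\in\{0,1\}$ be the number of copies made, and let $g',g''$ be the yield functions of $i,w$ afterwards. Let $g_i^-$ be the left limit of $g_i$ at $t$. Then

$$g_i^-(S)\ge u+(g'\oplus g'')(S)\qquad\text{whenever }w\in S.$$

To see this, schedule that meeting, followed by optimal schedules for the two disjoint groups.

Between consecutive meetings, the $g_i$ are monotone and integer valued. So $g_i^-=g_i$ except at finitely many times. We ignore those times, since they do not affect integrals of drifts.

Give each node a *depth*, initially $0$. At an active meeting, both depths become one plus the larger of the two. For $i\in F$ of depth $d\le D$, define its *implicit token count* by

$$V_i=\max\big\{\mathbb Eg_i(\pi[\kappa])-\beta_d\,\mathbb E\kappa:\ \kappa\le(D-d)h,\ \mathbb E\kappa\le\mu\big\}.$$

The maximum exists because plans are mixtures of finitely many deterministic stopping rules. The plan $\kappa=0$ shows that $V_i\ge0$. Hence a maximizing plan is good, and $V_i\le\mathbb E\kappa\le\mu$. By (P1) and Lemma B.3, every reachable configuration satisfies

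$$\sum_iV_i\le2D^2B .\tag{5}$$

Call an infected node *saturated* if it has a good plan with $\mathbb E\kappa=\mu$. The same lemma gives

$$\#\{\text{saturated nodes}\}\le2D^2B/\mu\le4D^{18}N_0 .\tag{6}$$

The next lemma says that an unsaturated node gains at most $\beta$ tokens, on average, from meeting an untouched node.

**Lemma B.4.** *Let $i$ be infected and unsaturated, with depth $d<D$. For $w\notin F$, consider a meeting of $i$ and $w$ at time $t$. Let $u_w$ be the number of copies it would make, and let $V'_w,V''_w$ be the resulting token counts of $i,w$. For $w\in F$, set all three to zero. Then*

$$\frac1K\sum_{w\in\mathcal N}(u_w+V'_w+V''_w)\le V_i+\beta .$$

*Proof:* For $w\notin F$, merge the two maximizing plans by Lemma B.2. This gives a plan $\kappa^w\le(D-d)h-1$. Since $\beta_{d+1}=\beta_d+D^{-2}$, its yield minus $\beta_d\mathbb E\kappa^w$ is at least $V'_w+V''_w$.

We now build a plan $\kappa$ for $g_i$. Read the first entry $w$ of $\pi$, and stop if $w\in F$. Otherwise, insert $w$ at a uniformly random position among the remaining entries. Given $w$, the result $\pi'$ is a uniform ordering of $\mathcal N$. Its first $j$ entries are known once $j+1$ entries of $\pi$ have been read, and they lie in $\pi[j+1]$. Apply $\kappa^w$ to $\pi'$, and put $\kappa=1+\kappa^w$.

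Then $\kappa\le(D-d)h$, and (P3) gives

$$\mathbb Eg_i(\pi[\kappa])-\beta_d\mathbb E\kappa\ge\frac1K\sum_w(u_w+V'_w+V''_w)-\beta_d .$$

It remains to bound the left side by $V_i$. This is immediate if the left side is negative, or if $\mathbb E\kappa\le\mu$. In the remaining case, use $\kappa$ with probability $\mu/\mathbb E\kappa$ and stop at once otherwise. This is a good plan of mean length $\mu$, which is impossible because $i$ is unsaturated. ∎

### D. The Potential

Define

$$\theta=1-\log_2(1+\beta),\qquad f(v)=\Big(1+\frac v{1-\beta}\Big)^{\theta}\quad(v\ge0).$$

The function $f$ is increasing and concave, and $f(0)=1$. Since $\log_2(1+\beta)\ge\beta$, we also have $f'(0)\le1$.

**Lemma B.5.** *Let $u\in\{0,1\}$ and $V',V''\ge0$ be random variables with $\mathbb E(u+V'+V'')\le v+\beta$, where $v\ge0$. Then*

$$\mathbb E[f(V')+uf(V'')]\le(1+\beta)f(v).$$

*Proof:* Suppose $f(z)\le a+sz$ for all $z\ge0$, where $a\ge s\ge0$. Then

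$$\mathbb E[f(V')+uf(V'')]\le a+(a-s)\mathbb Eu+s(v+\beta)\le2\Big(a+s\,\frac{v+\beta-1}2\Big).$$

If $v\ge1-\beta$, take the tangent to $f$ at $z=(v+\beta-1)/2$. It has $a\ge1\ge s$. The bound becomes

$$2f(z)=2^{1-\theta}f(v)=(1+\beta)f(v).$$

If $v<1-\beta$, take $a=s=1$. The bound becomes $1+v+\beta$. This equals $(1+\beta)f(v)$ at $v=0$ and at $v=1-\beta$. Concavity of $f$ gives the inequality in between. ∎

Let $\Psi$ be the sum of $f(V_i)$ over the infected nodes of depth less than $D$. Let $J$ be the number of nodes of depth at least $D$. Then $I\le\Psi+J$. Since $\mu\le e^L$ and $1-\theta\ge\ell$,

$$\Psi(0)\le N_0f(\mu)\le CN_0e^{\theta L}\le CBe^{-\ell L}.\tag{7}$$

We first bound $J$. A node of depth $j\ge1$ belongs to the last meeting of a time ordered chain of $j$ meetings, in which the first contains a source and consecutive ones share a node. There are at most $N_0K(2K)^{j-1}$ possible sequences of pairs. Each occurs $(t/K)^j/j!$ times in expectation by time $t$. Hence

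$$\mathbb EJ(t)\le N_0\sum_{j\ge D}\frac{(2t)^j}{j!}\le N_0\sum_{j\ge D}2^{-j}\le Be^{-\ell L}\qquad(t\le2L).\tag{8}$$

By the *drift* of $\Psi$ we mean $1/K$ times the sum, over all pairs, of the jump that a meeting of that pair would cause. By (P2), $\Psi$ does not increase between meetings. So, by the compensation formula, its expected increase up to a bounded stopping time is at most the expected integral of its drift.

**Lemma B.6.** *For almost every $t$, the drift of $\Psi$ is at most*

$$\Big(\beta+\frac{|F|}K\Big)\Psi+CD^2\frac{|F|}K\,I^{1-\theta}B^\theta+CD^{18}Be^{-\ell L}.$$

*Proof:* By (P2), a meeting cannot increase the terms of nodes that do not take part in it. A meeting with no infected node, or with a node of depth at least $D$, cannot increase $\Psi$. Three kinds of meetings remain.

*An unsaturated infected node $i$ meets an untouched node.* By Lemmas B.4 and B.5, these meetings contribute at most

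$$(1+\beta)f(V_i)-(1-|F|/K)f(V_i).$$

Summing over $i$ gives the first term.

*A saturated node meets an untouched node.* Each saturated node has such meetings at rate at most $1$, and each meeting adds at most $2f(\mu)$. By (6) and (7), this gives the third term.

*Two touched nodes meet.* Partition the pairs in $F$ into at most $|F|$ matchings. Fix one matching, and let all its pairs meet at time $t$. This is a legitimate schedule, and it leaves $F$ unchanged. Each participant therefore gets the token count that it would get if only its own pair met.

In the resulting configuration, at most $2I$ nodes are infected and (5) holds. By concavity, and since $I\le2B$, the jumps caused by the pairs of this matching sum to at most

$$2I\,f(D^2B/I)\le CD^2I^{1-\theta}B^\theta .$$

Summing over the matchings and dividing by $K$ gives the second term. ∎

We now complete the proof of Theorem 4.2. Put $\delta=D^{-4/b}$, and let $\sigma$ be the first time at which $|F|\ge\delta B$. We have $I\le|F|$, $B\le K$ and $1-\theta\ge b$. So, before $\sigma$,

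$$\frac{|F|}K\le\frac1D,\qquad\frac{|F|}KI^{1-\theta}B^\theta\le|F|\,\delta^{1-\theta}\le\frac{|F|}{D^4}.$$

Only infected nodes can touch new nodes, so the drift of $|F|$ is at most $I\le\Psi+J$. Put $H=\Psi+|F|/D$. By Lemma B.6, the drift of $H$ before $\sigma$ is at most

$$(b+C/D)H+J+CD^{18}Be^{-\ell L}.$$

For $t\le2L$ we have $t/D\le1$. Hence (7), (8) and Gronwall's inequality give

$$\mathbb EH(t\wedge\sigma)\le CD^{18}Be^{bt-\ell L}.$$

If $\sigma>t$, then $\mathcal E_c(t)\le|F(t)|$. If $\sigma\le t$, then $\mathcal E_c(t)\le B\le|F(\sigma)|/\delta$. In both cases $\mathcal E_c(t)\le(D/\delta)H(t\wedge\sigma)$. Therefore

$$\mathbb E\mathcal E_c(t)\le CD^{19+4/b}Be^{bt-\ell L}\qquad(t\le2L),$$

which is the required bound. For $t>2L$ the bound follows from $\mathcal E_c\le B$, because $\ell\le2b$. ∎

## Appendix C: Proof of Theorem 5.1

A protocol with hard budget $bK$ also has hard budget $aK$, and this replacement changes $L$ by a constant. We may therefore take $a=b$. We use the notation of Appendix B, with $\Lambda=1$.

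Everything up to and including Lemma B.6 holds with free control messages, with the same proofs. The restriction on active meetings was used only afterwards, to bound the drift of $|F|$. We replace that bound by $\mathbb E|F(t)|\le N_0e^t$.

Now put $\delta=e^{-\ell(1-\ell)L}$, and let $\sigma$ be the first time at which $|F|\ge\delta B$. Before $\sigma$, the weighted arithmetic-geometric mean inequality bounds the second term of Lemma B.6 by

$$CD^2\delta I^{1-\theta}B^\theta\le\frac ID+B(CD^3\delta)^{1/\theta}\le\frac{\Psi+J}D+L^CBe^{-\ell L}.$$

Here we used that $\theta\le1-\ell$ and that $\theta$ is bounded away from zero. By (7), (8) and Gronwall's inequality,

$$\mathbb E\Psi(t\wedge\sigma)\le L^CBe^{bt-\ell L}\qquad(t\le2L).$$

Let $t_1=(1-\ell(1-\ell))L-\ln L$. Markov's inequality gives $\mathbb P(\sigma\le t_1)\le1/L$. At time $t_1$ we use $I\le\Psi+J$, and afterwards the drift of $I$ is at most $I$. So, for some constant $C_1$ and all $t\ge t_1$,

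$$\mathbb E\big[I(t)1_{\{\sigma>t_1\}}\big]\le L^{C_1}B\,e^{bt_1-\ell L+t-t_1}.$$

Take

$$t_2=\ell L+(1-b)t_1-(C_1+1)\ln L=c_1(b)L-O(\ln L).$$

Since $\ell>b$, we have $t_2\ge t_1$ for large $L$. At $t=t_2$ the preceding bound equals $B/L$. Hence

$$\mathbb P(\mathcal T_d\le t_2)\le\frac1L+\frac B{L\alpha M}=O(1/L).$$

It follows that $\mathbb E\mathcal T_d\ge t_2(1-O(1/L))=c_1(b)L-O(\ln L)$. ∎
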